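# Noise-driven pruning of low-dimensional recurrent networks without symmetry, diagonal dominance or a spectral gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Circuits that integrate and remember depend on finely tuned feedback. Can a local rule remove most of their synapses without detuning them? The noise-prune rule of Moore and Chaudhuri provably works for symmetric, diagonally dominant networks, but we show that it can destabilize a rank-one integrator. We construct a local rule in which synapses drift until they vanish or saturate, while an anti-Hebbian term cancels the harmful part of the drift. This term uses exact statistics of the unpruned network's response to noise.

For a stable linear network of $N$ neurons with equal leaks, the rule preserves, with probability $9/10$, stability and the power spectrum of every readout to within a factor $1\pm O(\epsilon)$ at every frequency. If weights have magnitude at most $G/N$, where $G\ge1$, it leaves $O(G^2(G^2+\log N)/\epsilon^2)$ synapses per neuron. If the weight matrix has rank $r$ and absolute row and column sums at most $G$, it leaves $O(r+G^2\log N/\epsilon^2)$. Neither bound assumes symmetry or depends on the network's timescales. With a nonlocal principal-component step, the rank can be replaced by the number of high-variance noise modes. For our notion of approximation, this count is worst-case optimal up to the logarithm. We also give an all-time guarantee for low-rank tanh networks with bounded, low-dimensional inputs.

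## 1 Introduction

The brain removes synapses throughout life, and the circuits that lose them go on working. Moore and Chaudhuri [1] proposed that noise tells a circuit which synapses it can spare. Their rule, noise-prune, keeps each synapse with a probability read from noise-driven covariances, and strengthens the survivors. For symmetric, diagonally dominant linear networks it implements effective-resistance sampling [2], and $O(N\log N/\epsilon^2)$ synapses preserve every timescale. They asked whether a broader family of networks, such as those with low-dimensional dynamics, could be approximated in a weaker sense. Recent experiments on task-trained networks raise the same question [3].

Standard models of neural computation are asymmetric and have feedback stronger than their leak [4]. Integrators also need that feedback to cancel the leak almost exactly [5]. A time constant $\tau$ requires accuracy $1/\tau$ along the slow modes, which independent decisions at each synapse cannot supply when $\tau$ is large.

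Here we show that fine tuning costs only a constant number of synapses per neuron for each slow or strongly amplified mode, however slow or amplified it is. In any stable linear network, the noise covariance identifies these modes. If synapses drift gradually and compensate for one another, the pruning error along them can be removed, while the remaining error concentrates as it would under independent sampling.

In particular, every stable linear network with unit leaks and weights of size $O(1/N)$ can be pruned by a local rule to $O(N\log N/\epsilon^2)$ synapses. This is the count obtained in [1], now with arbitrary signs and asymmetry.

## 2 Problem setup

We consider networks of $N\ge2$ neurons,

$$\frac{dx}{dt}=-x+Wx+b(t)=Ax+b(t).\tag{1}$$

The real matrix $W$ is arbitrary, except that $A$ must be *stable*: its eigenvalues have negative real part. Unequal leaks can be placed on the diagonal of $W$, where they count toward the quantities below. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $R(s)=(sI-A)^{-1}$.

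Three quantities describe the network.

- The *gain* $G\ge1$ is an upper bound on every row and column sum of $|w_{ij}|$.
- The *noise dimension* $m$ counts the high-variance modes. Let $C$ be the covariance under independent white noise, normalized so that
$$AC+CA^T=-2I.\tag{2}$$
An isolated neuron then has variance $1$. We let $m$ be the number of eigenvalues of $C$ above $2$, and $P$ the orthogonal projector onto their eigenvectors.
- The *tail* $F_r$ is the sum of the squared singular values of $W$ after the $r$ largest. Thus $F_0=\|W\|_F^2$.

Let $\tilde W=W+E$ be the pruned weights and $\tilde A=A+E$. For $0<\epsilon<1$, we call $\tilde W$ **$\epsilon$-faithful** if

$$\|Ex\|\le\epsilon\,\|(sI-A)x\|\qquad\text{for all }x\in\mathbb C^N\text{ and }\operatorname{Re}s\ge0.\tag{3}$$

Equivalently, $\|ER(s)\|\le\epsilon$. Since $sI-\tilde A=(I-ER(s))(sI-A)$, this has the following consequences.

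**Stability.** The matrix $sI-\tilde A$ is invertible for $\operatorname{Re}s\ge0$, so the pruned network is stable.

**Spectra and timescales.** The noise-driven cross-spectrum $S(\omega)=2R(i\omega)R(i\omega)^*$ satisfies
$$(1+\epsilon)^{-2}S(\omega)\preceq\tilde S(\omega)\preceq(1-\epsilon)^{-2}S(\omega)\qquad\text{for all }\omega.$$
Every linear readout therefore approximately keeps its power spectrum, variance and integrated correlation time.

**Modes.** If $Av=\lambda v$, taking $s=i\operatorname{Im}\lambda$ gives $\|\tilde Av-\lambda v\|\le\epsilon|\operatorname{Re}\lambda|\,\|v\|$. Each mode is disturbed only in proportion to its own decay rate.

**Trajectories.** Starting from rest, the pruned response $\tilde x$ to an input $b$ is exactly the original response to $b'=b+E\tilde x$. By Plancherel's theorem and causality, $\|b'-b\|\le\frac{\epsilon}{1-\epsilon}\|b\|$ in $L^2[0,T]$, for every $T$.

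When $A$ and $\tilde A$ are both symmetric, Eq. 3 implies the spectral similarity used in [1], because $(-A)^{-1/2}E(-A)^{-1/2}$ is similar to $ER(0)$.

## 3 A noise-driven rule with anti-Hebbian compensation

The rule uses a probe signal $y_j$ from each presynaptic neuron. Give the unpruned network a pulse of noise, $x(0)=\xi\sim\mathcal N(0,I)$, and let it relax. The *echo* $y=dx/dt+x=We^{At}\xi$ is the part of the change in activity that passive decay does not explain. Write $\langle\cdot\rangle$ for the average over pulses, integrated over time with weight $(1+t)^2$. Then

$$\Sigma=\langle yy^T\rangle=WC_*W^T,\qquad C_*=\int_0^\infty(1+t)^2e^{At}e^{A^Tt}\,dt.\tag{4}$$

The rule can also be run with other probes, and depends on them only through $\Sigma$.

There are three parameters: a cap $\theta>0$, an integer budget $k\ge0$, and an initial mobility $\mu_0>0$. Start from $\tilde W=W$. A synapse is *labile* while $0<|\tilde w_{ij}|<\theta$, and only labile synapses change. Each neuron $i$ independently does the following.

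1. **Drift and compensate.** Each labile input has a mobility $\mu_{ij}$ and receives independent Brownian kicks. The net changes solve
$$d\tilde w_{ij}=\sqrt{\mu_{ij}}\,dB_{ij}-\mu_{ij}\Big\langle y_j\sum_l d\tilde w_{il}\,y_l\Big\rangle.\tag{5}$$
2. **Set mobilities.** At the start, and whenever an input stops being labile, reset the mobilities to $\mu_0$. Let $\ell_{ij}$ be the fraction of a kick to synapse $(i,j)$ that Eq. 5 takes back from that same synapse. While some $\ell_{ij}>1/2$, halve that synapse's mobility.
3. **Stop** when at most $6k$ inputs remain labile.

We call this rule **drift-prune**. It never creates a synapse or reverses its sign.

The correction in Eq. 5 is anti-Hebbian. It is minus the product of a presynaptic signal and the change in the postsynaptic neuron's summed input. Along directions where the echo is strong, the neuron's other synapses cancel a kick. Along the remaining directions the weights wander, and small weights tend to reach zero. Step 2 prevents a few synapses from carrying all of the correction.

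If $\Sigma=0$ and $k=0$, each labile synapse independently ends at $w_{ij}/p_{ij}$ with probability $p_{ij}=|w_{ij}|/\theta$, and at zero otherwise. Drift-prune is thus a correlated version of the strengthen-or-prune step of [1].

## 4 Proofs

We prove two guarantees. Below, $c>0$ is a sufficiently small absolute constant, and the constants in $O(\cdot)$ are absolute.

**Theorem 1 (local rule).** *Let $A=W-I$ be stable, with gain $G$ and noise dimension $m$. Fix $0<\epsilon<1$ and an integer $r\ge0$. Run drift-prune on the echo, with*
$$k\ge9m+r,\qquad\theta=\frac{c\,\epsilon^2}{G(\log N+F_r)},\qquad\mu_0>\frac{8kN}{\epsilon^2}.$$
*With probability at least $9/10$, the result is $\epsilon$-faithful and every neuron keeps at most*
$$6k+O\big(G^2(\log N+F_r)/\epsilon^2\big)$$
*inputs. In particular, suitable $k$ and $r$ give:*

*(a) $O(G^2(G^2+\log N)/\epsilon^2)$ inputs per neuron if all $|w_{ij}|\le G/N$;*

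*(b) $O(r+G^2\log N/\epsilon^2)$ inputs per neuron if $W$ has rank $r$.*

The tail term disappears if the probes are the leading principal components of the noise. Extracting these is a nonlocal step.

**Theorem 2 (principal-component probes).** *For any stable $A=W-I$ and $0<\epsilon<1$, run drift-prune with $\Sigma=C^2P$, $k=m$, $\theta=c\epsilon^2/(G\log N)$ and $\mu_0>8kN/\epsilon^2$. With probability at least $9/10$, the result is $\epsilon$-faithful and every neuron keeps at most $6m+O(G^2\log N/\epsilon^2)$ inputs.*

The argument has two parts. We first show that the rule behaves like independent sampling with any $k$ probe directions removed. We then show that $O(m)$ directions account for all of the network's large responses.

### 4.1 Derivation of the error in the weights

We use a slightly more general process, which will also serve in Section 6. Index the initially labile synapses by $e$, and allow individual caps $\theta_e$. Write $a_e=|\tilde w_e|$ and $\delta_e=a_e-|w_e|$. The synapses are divided into independent groups. Each group has a positive semidefinite penalty matrix $\Phi$, and stops when at most $6k$ members are labile.

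Restrict $\Phi$ to the currently labile members and put $\Lambda=\operatorname{diag}(\mu_e)$. The process is

$$da=\Lambda^{1/2}T\,dB,\qquad T=(I+\Lambda^{1/2}\Phi\Lambda^{1/2})^{-1},\qquad\ell_e=1-T_{ee},\tag{6}$$

with mobilities set by Step 2. Its covariance per unit time is $Q=\Lambda^{1/2}T^2\Lambda^{1/2}$, and we write $q_e=Q_{ee}$. Solving Eq. 5 gives this process in law, with one group per neuron and $\Phi_{jl}=\operatorname{sign}(w_{ij}w_{il})\Sigma_{jl}$.

**Lemma 1.** *The process is a bounded martingale, ends in finite expected time, and satisfies $Q\preceq4\operatorname{diag}(q_e)$. Suppose $\Phi\preceq\Phi_0+\Phi_1$, where both terms are positive semidefinite and $\operatorname{rank}\Phi_0\le k$. Then, at the end,*
$$\mathbb E\,\delta^T\Phi\delta\le\sum_e\theta_e|w_e|\Big(8(\Phi_1)_{ee}+\frac{4k}{\mu_0}\Big).\tag{7}$$

The size of $\Phi_0$ does not appear, and the rule does not need to know the decomposition.

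*Proof.* Write $\Phi_{ef}=\phi_e^T\phi_f$. The Sherman–Morrison formula gives
$$\ell_e=\frac{\mu_eg_e}{1+\mu_eg_e},\qquad g_e=\phi_e^T\Big(I+\sum_{f\ne e}\mu_f\phi_f\phi_f^T\Big)^{-1}\phi_e.$$
A mobility is halved only when $\mu_eg_e>1$. Since $g_e\le\Phi_{ee}$, Step 2 terminates. Lowering other mobilities can only increase $g_e$. Thus, when Step 2 ends, all $\ell_e\le1/2$, and $\ell_e>1/3$ for every synapse whose mobility was halved.

It follows that $q_e\ge\mu_eT_{ee}^2\ge\mu_e/4$, and so $Q\preceq\Lambda\preceq4\operatorname{diag}(q_e)$. Between resets, the labile weights perform a nondegenerate Brownian motion in a bounded box. Each exit removes a labile synapse, so the expected duration is finite.

Put $h=\sum_e\mu_e(\Phi_1)_{ee}$, summed over labile synapses. By Weyl's inequality, the eigenvalues of $\Lambda^{1/2}\Phi\Lambda^{1/2}$ after the $k$ largest sum to at most $h$. Since $z/(1+z)\le\min(1,z)$,
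$$\operatorname{tr}(\Phi Q)=\operatorname{tr}(T-T^2)\le\operatorname{tr}(I-T)=\sum_e\ell_e\le k+h.$$

While the process runs, more than $6k$ synapses are labile. If all their mobilities were halved, then $2k<\sum_e\ell_e\le k+h$, so $k<h$. Otherwise some mobility equals $\mu_0$, so $k\le(4k/\mu_0)\sum_eq_e$. Using $\mu_e\le4q_e$, both cases give
$$\operatorname{tr}(\Phi Q)\le\sum_eq_e\Big(8(\Phi_1)_{ee}+\frac{4k}{\mu_0}\Big).$$

Finally, $\mathbb E\,\delta^T\Phi\delta=\mathbb E\int\operatorname{tr}(\Phi Q)\,dt$. Because $a_e$ is a martingale in $[0,\theta_e]$, we have $\mathbb E\int q_e\,dt=\mathbb E\,\delta_e^2\le\theta_e|w_e|$. This proves Eq. 7. ∎

**Lemma 2.** *Let $X_e$ be symmetric $n\times n$ matrices, indexed by the initially labile synapses of all groups. Suppose that $\theta_e\|X_e\|\le\rho$ and $\sum_e\theta_e|w_e|X_e^2\preceq vI$. For $0<\eta\le2v/\rho$,*
$$\Pr\Big[\Big\|\sum_e\delta_eX_e\Big\|\ge\eta\Big]\le2n\,e^{-\eta^2/(32v)}.\tag{8}$$

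*Proof.* Set $\alpha=\eta/(16v)$, so that $8\alpha\rho\le1$, and define
$$Z=\alpha\sum_e\delta_eX_e+8\alpha^2\sum_ea_e(\theta_e-a_e)X_e^2.$$
By Itô's formula,
$$dZ=\sum_eY_e\,da_e-8\alpha^2\sum_eq_eX_e^2\,dt,\qquad Y_e=\alpha X_e+8\alpha^2(\theta_e-2a_e)X_e^2.$$
Here $Y_e^2\preceq(\alpha+8\alpha^2\rho)^2X_e^2\preceq4\alpha^2X_e^2$.

In an eigenbasis of $Z$, with eigenvalues $z_i$, the second derivative of $\operatorname{tr}e^Z$ in a symmetric direction $Y$ is
$$\sum_{i,j}Y_{ij}^2\int_0^1e^{uz_i+(1-u)z_j}\,du.$$
This is nonnegative and, by convexity of the exponential, at most $\operatorname{tr}(e^ZY^2)$. The joint covariance of the groups is block diagonal, so it too is bounded by $4\operatorname{diag}(q_e)$. The drift of $\operatorname{tr}e^Z$ is therefore at most
$$\sum_eq_e\operatorname{tr}\big(e^Z(2Y_e^2-8\alpha^2X_e^2)\big)\le0.$$

Thus $\operatorname{tr}e^Z$ is a bounded supermartingale. Initially $Z\preceq8\alpha^2vI$, and always $Z\succeq\alpha\sum_e\delta_eX_e$. Markov's inequality bounds the upper tail by $n\,e^{8\alpha^2v-\alpha\eta}=n\,e^{-\eta^2/(32v)}$. Replacing $X_e$ by $-X_e$ bounds the lower tail. ∎

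We now return to drift-prune itself.

**Proposition 1.** *Let $0<\eta\le1$ and $\theta\le\eta^2/(32G\log(120N))$. Suppose $\Sigma\preceq\Sigma_0+\Sigma_1$, with both terms positive semidefinite and $\operatorname{rank}\Sigma_0\le k$. With probability at least $9/10$, every neuron keeps at most $6k+2G/\theta$ inputs, and*
$$\|E\|\le\eta,\qquad\operatorname{tr}(E\Sigma E^T)\le160\,G\theta\operatorname{tr}\Sigma_1+\frac{kN}{\mu_0}.\tag{9}$$

*Proof.* Let $\mathbf e_i$ denote the coordinate vectors, and apply Lemma 2 to
$$X_{ij}=\operatorname{sign}(w_{ij})\begin{pmatrix}0&\mathbf e_i\mathbf e_j^T\\ \mathbf e_j\mathbf e_i^T&0\end{pmatrix}.$$
The row and column sums of $|w_{ij}|$ are at most $G$, so we may take $\rho=\theta$ and $v=G\theta$. This bounds $\|E\|$.

Also apply Lemma 2, for each row, to the scalars that equal $1$ on that row and $0$ elsewhere. This gives $\sum_j|\tilde w_{ij}|\le G+\eta\le2G$, so at most $2G/\theta$ inputs of a neuron are at or above the cap. The total failure probability so far is at most $6Ne^{-\eta^2/(32G\theta)}\le1/20$.

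Summing Eq. 7 over neurons and using the column sums gives
$$\mathbb E\operatorname{tr}(E\Sigma E^T)\le G\theta\,(8\operatorname{tr}\Sigma_1+4kN/\mu_0).$$
Markov's inequality at level $1/20$, together with $80G\theta\le1$, completes the proof. ∎

### 4.2 Sensitive directions from noise-driven covariance

In an asymmetric network, large responses can come from slow decay, resonance or non-normal amplification. The equal-time covariance controls all three.

**Lemma 3.** *For every stable $A=W-I$:*

*(i) $\|C^{-1}R(s)\|\le1$ whenever $\operatorname{Re}s\ge0$;*

*(ii) $m\le\operatorname{rank}W$ and $m\le4\|W\|_F^2$;*

*(iii) $C_*$ has at most $9m$ eigenvalues greater than $17$.*

*Proof.* (i) Let $b=(sI-A)x$ and $z=C^{-1}x$. By Eq. 2,
$$\operatorname{Re}z^*b=(\operatorname{Re}s)\,x^*C^{-1}x-\operatorname{Re}z^*ACz\ge\|z\|^2.$$
Hence $\|z\|\le\|b\|$.

(ii) Eq. 2 can be written $2(C-I)=WC+CW^T$. The quadratic form of $C-I$ thus vanishes on the orthogonal complement of the range of $W$, which gives the first bound. Next, if $v$ is a unit eigenvector of $C$ with eigenvalue $\lambda$, then Eq. 2 gives
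$$v^TAv=-1/\lambda.\tag{10}$$
So $m$ orthonormal vectors have $v^TWv>1/2$, which gives the second bound.

(iii) We obtain the time weighting by feeding one whitened copy of the network into another. Put $\hat A=C^{-1/2}AC^{1/2}$, so that $\hat A+\hat A^T=-2C^{-1}$, and define
$$\mathcal A=\begin{pmatrix}\hat A&I/2\\0&\hat A\end{pmatrix},\qquad\mathcal C=2\int_0^\infty e^{\mathcal At}e^{\mathcal A^Tt}\,dt.$$
The matrix $\mathcal A$ is stable, and the pair $\mathcal A,\mathcal C$ satisfies Eq. 2 and hence Eq. 10.

Let $\Pi=P\oplus P$. Since $C^{-1}\succeq(I-P)/2$, every unit vector $v\in\mathbb R^{2N}$ satisfies
$$v^T\mathcal Av\le-\tfrac12\big(1-\|\Pi v\|^2\big)+\tfrac14.$$
If $v$ is an eigenvector of $\mathcal C$ with eigenvalue above $8$, then $v^T\mathcal Av>-1/8$, and so $\|\Pi v\|^2>1/4$. As $\operatorname{tr}\Pi=2m$, there are at most $8m$ orthonormal eigenvectors of this kind.

Consider the vectors $z$ for which $Pz=0$ and $(C^{1/2}z,0)$ is orthogonal to those eigenvectors. They form a subspace of codimension at most $9m$. For such a $z$, set $z_t=e^{A^Tt}z$ and $f(t)=z_t^TCz_t$. Then $f(0)\le2\|z\|^2$ and $f'(t)=-2\|z_t\|^2$.

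The upper left block of $\mathcal C$ is $2\int_0^\infty(1+t^2/4)e^{\hat At}e^{\hat A^Tt}dt$. Evaluating it on $C^{1/2}z$ gives
$$2\int_0^\infty(1+t^2/4)f(t)\,dt\le8f(0)\le16\|z\|^2.$$
Integrating by parts and using $1+t\le2(1+t^2/4)$,
$$z^TC_*z=-\tfrac12\int_0^\infty(1+t)^2f'(t)\,dt=\tfrac12f(0)+\int_0^\infty(1+t)f(t)\,dt\le17\|z\|^2.$$
The Courant–Fischer theorem now gives (iii). ∎

**Proof of Theorem 1.** By Lemma 3(iii), $C_*\preceq17I+K$ for a positive semidefinite $K$ of rank at most $9m$. Hence $\Sigma\preceq WKW^T+17WW^T$. Move the $r$ leading eigencomponents of $17WW^T$ into the first term. This gives $\Sigma\preceq\Sigma_0+\Sigma_1$ with $\operatorname{rank}\Sigma_0\le k$ and $\operatorname{tr}\Sigma_1=17F_r$.

Apply Proposition 1 with $\eta=\epsilon/2$. For small enough $c$ it gives the stated count, along with $\|E\|\le\epsilon/2$ and $\operatorname{tr}(E\Sigma E^T)\le\epsilon^2/4$.

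Variation of constants gives $e^{At}=e^{-t}I+\int_0^te^{-(t-u)}We^{Au}\,du$. Since $\int_0^\infty(1+u)^{-2}du=1$, the Cauchy–Schwarz inequality yields
$$\int_0^\infty\|Ee^{At}\|\,dt\le\|E\|+\int_0^\infty\|EWe^{Au}\|_F\,du\le\|E\|+\sqrt{\operatorname{tr}(E\Sigma E^T)}\le\epsilon.$$
Because $ER(s)=\int_0^\infty e^{-st}Ee^{At}dt$, Eq. 3 follows.

In case (a), $F_0\le G^2$ and $m\le4G^2$, so take $r=0$ and $k=\lceil36G^2\rceil$. In case (b), $F_r=0$ and $m\le r$, so take $k=10r$. ∎

**Proof of Theorem 2.** Apply Proposition 1 with $\Sigma_0=\Sigma$, $\Sigma_1=0$ and $\eta=\epsilon/4$. It gives the count, $\|E\|\le\epsilon/4$ and $\|ECP\|_F\le\epsilon/2$. By Lemma 3(i),
$$\|ER(s)\|\le\|EC\|\le\|ECP\|+2\|E\|\le\epsilon.\qquad∎$$

## 5 Lower bounds

Both terms in Theorems 1(b) and 2 are needed, apart from the logarithm. This holds even for nonlocal methods that may create new synapses.

**Theorem 3.** *Let $N\ge100$.*

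*(a) For $1\le m\le N/2$, there is a stable symmetric network of gain $2$, rank $m$ and noise dimension $m$ for which every $\frac12$-faithful matrix has at least $Nm/12$ nonzero entries.*

*(b) For $G\ge1$ and $\epsilon\le1/4$, every $\epsilon$-faithful matrix for the network $w_{ij}=-G/N$ has at least $\min\{NG^2/(8\epsilon^2),\,N^2/18\}$ nonzero entries.*

*Proof.* (a) Divide the neurons into $m$ nonempty blocks, and let $U_0$ be the span of the block indicators. The orthogonal projector $\Pi_0$ onto $U_0$ has absolute row sums $1$.

For a linear map $X:U_0\to U_0^\perp$ with $\|X\|\le N^{-1/2}$, let $\Pi_X$ project onto $U_X=\{u+Xu:u\in U_0\}$. Since $\|\Pi_X-\Pi_0\|\le\|X\|$, its absolute row sums are at most $2$. Set $\gamma=N^{-2}$ and $W_X=(1-\gamma)\Pi_X$. This network has the required gain, rank and noise dimension.

Suppose that $\tilde W$ and $\tilde W'$ are $\frac12$-faithful for $W_X$ and $W_{X'}$, and that $\|\tilde W-\tilde W'\|\le\gamma$. Take a unit vector $u\in U_0$ and put $x=u+Xu$. Eq. 3 at $s=0$ gives $\|(I-\tilde W)x\|\le\frac32\gamma\|x\|$, and then
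$$\operatorname{dist}(x,U_{X'})\le\|(I-W_{X'})x\|\le2\|(I-\tilde W')x\|\le5\gamma\|x\|\le5\sqrt2\,\gamma.$$
The map $(u,z)\mapsto z-X'u$ on $U_0\oplus U_0^\perp$ has norm at most $\sqrt2$ and vanishes on $U_{X'}$. Applying it to $x$ shows that $\|X-X'\|\le10\gamma$.

By a volume comparison, there are at least $(N^{-1/2}/(10\gamma))^{m(N-m)}\ge N^{m(N-m)}$ admissible maps at pairwise distance greater than $10\gamma$. Suppose each has a faithful matrix with at most $M\le N^2$ nonzero entries. These entries lie in $[-3/2,3/2]$, by Eq. 3.

Describe each such matrix by $M$ positions that contain its support, and by the cell of width $N^{-3}$ that contains each of these entries. There are at most $(3N^5)^M\le N^{6M}$ descriptions. Matrices with the same description are within $\gamma$ in norm, so all the descriptions must differ. Hence $6M\ge m(N-m)\ge Nm/2$.

(b) Let $u$ be the unit vector with equal entries. At $s=0$, Eq. 3 gives $\|Eu\|\le\epsilon(1+G)\le G/2$, and $\|\tilde Wz\|\le\epsilon\|z\|$ for $z\perp u$. Thus $|u^T\tilde Wu|\ge G/2$ and $\|\tilde W\|_F^2\le N\epsilon^2+9G^2/4$.

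If $\tilde W$ has $M$ nonzero entries, then $|u^T\tilde Wu|\le\sqrt M\,\|\tilde W\|_F/N$. So $M\ge N^2G^2/(4N\epsilon^2+9G^2)$, which implies the claim. ∎

The next example shows what goes wrong without compensation.

**Proposition 2.** *For large even $N$, there is a stable symmetric rank-one network with $0<w_{ij}<2/N$ on which noise-prune, with symmetric sampling and the matched diagonal of [1], either keeps at least $N^2/8$ connections on average or is unstable with probability bounded away from zero.*

*Proof.* Let $N=2n$ and $u=(1,\dots,1,2,\dots,2)/\sqrt{5n}$, with $n$ entries of each kind. Take $W=(1-\gamma)uu^T$, where $\gamma=N^{-2}$. By symmetry, noise-prune gives the $n^2$ connections between the two halves a common probability $p$. If $p>1/2$, the first alternative holds.

Otherwise, let $J\sim\operatorname{Bin}(n^2,p)$ count the survivors. The matched diagonal makes $u^TEu=-\sum_{i<j}(\tilde w_{ij}-w_{ij})(u_i-u_j)^2$, so
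$$u^T\tilde Au=-\gamma+\tfrac2{25}(1-\gamma)\Big(1-\frac J{n^2p}\Big).$$
The last factor has mean zero and standard deviation at least $1/n$. It is at least $1/n$ with probability bounded away from zero. This follows from the Berry–Esseen theorem when $n^2p$ exceeds a large constant, and from the event $J=0$ otherwise. In that case $u^T\tilde Au>0$ for large $N$, so the symmetric matrix $\tilde A$ has a positive eigenvalue. ∎

Theorem 1 prunes this network to $O(\log N/\epsilon^2)$ inputs per neuron.

## 6 Extensions

**Symmetric networks with many slow modes.** Theorems 1 and 2 need not preserve symmetry, and they charge for slow modes that diagonal dominance already protects. For symmetric networks, both issues can be removed at the cost of nonlocal probes.

Let $A$ be symmetric and stable, so that $C=-A^{-1}$. Form $B_0$ from $-A$ by raising each diagonal entry, if necessary, to $\sum_{j\ne i}|w_{ij}|$. Then $C_0=B_0^{-1}$ is the covariance of this leakier network. For $\Gamma\ge1$, let $m_\Gamma$ count the eigenvalues of $C_0^{-1}C$ above $\Gamma$.

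**Theorem 4.** *For symmetric stable $A$, $\Gamma\ge1$ and $0<\epsilon<1$, a version of the process in Eq. 6 gives a symmetric $\tilde A$ with matched diagonal and at most $6Nm_\Gamma+O(\Gamma^2N\log N/\epsilon^2)$ connections on average. With probability at least $9/10$,*
$$|x^T(\tilde A-A)x|\le\epsilon\,|x^TAx|\qquad\text{for all }x.$$

*Proof.* For a connection $e=\{i,j\}$, put $u_e=\mathbf e_i-\operatorname{sign}(w_{ij})\mathbf e_j$. With the matched diagonal, $E=-\sum_e\delta_eu_eu_e^T$. Set
$$\eta=\frac{\epsilon}{2\Gamma},\qquad\rho=\frac{\eta^2}{32\log(40N)},\qquad\theta_e=\frac{\rho}{u_e^TC_0u_e}.$$
Simultaneous diagonalization gives a positive semidefinite $\Sigma$ of rank $m_\Gamma$ with $C\preceq\Gamma C_0+\Sigma$. Run all connections as one group, with $\delta^T\Phi\delta=\|E\Sigma^{1/2}\|_F^2$ and $k=Nm_\Gamma\ge\operatorname{rank}\Phi$.

Since $\sum_e|w_e|u_eu_e^T\preceq B_0$, the expected number of connections at or above their caps is at most $\sum_e|w_e|/\theta_e\le N/\rho$. For the same reason, Lemma 2 applies to $X_e=C_0^{1/2}u_eu_e^TC_0^{1/2}$ with $v=\rho$. It gives $\|C_0^{1/2}EC_0^{1/2}\|\le\eta$ with probability at least $19/20$.

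Let $H=[\sqrt\Gamma\,C_0^{1/2},\ \Sigma^{1/2}]$. Since $C\preceq HH^T$, we have $\|C^{1/2}EC^{1/2}\|\le\|H^TEH\|$. The upper left block of $H^TEH$ has norm at most $\epsilon/2$. Every other block contains $E\Sigma^{1/2}$ or its transpose, which by Lemma 1 tends to zero in mean square as $\mu_0\to\infty$. A large enough $\mu_0$ completes the proof. ∎

For a diagonally dominant network, take $\Gamma=1$. Then $m_\Gamma=0$, the process is exactly noise-prune, and we recover the guarantee of [1].

**Low-rank nonlinear networks.** Consider
$$\frac{dx}{dt}=-x+W\tanh(x)+b(t),\tag{11}$$
where $W$ has gain $G$. Suppose that the range of $W$ and the inputs lie in a subspace $V$ of dimension $n\ge1$, and that $G+\|b(t)\|_\infty\le L$. We make no stability assumption, so continuous attractors, multistability and chaos are allowed. Let $\mathcal K=V\cap[-L,L]^N$. As probes, use the rates $y=\tanh(z)$ evoked by random pulses $z$ uniform on $\mathcal K$, with $\Sigma=\mathbb E\,yy^T$.

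**Theorem 5.** *For $0<\zeta<1$, drift-prune with suitable parameters has the following properties with probability at least $9/10$. Every neuron keeps at most*
$$\big(O(L\log(LN/\zeta))\big)^n+O(G^2\log N)$$
*inputs. Every trajectory $x$ of the pruned network, for every input as above, solves Eq. 11 exactly with an input $b'$ that satisfies*
$$\|b'(t)-b(t)\|\le2\zeta+\tfrac12e^{-t/2}\operatorname{dist}(x(0),\mathcal K)\qquad\text{for all }t\ge0.$$

*Proof.* Set $\kappa=\zeta/(2L\sqrt N)$, and define $\beta>0$ by $N\beta^2=\kappa^n\zeta^2/16$. The function $\tanh$ is analytic and bounded on $|\operatorname{Im}z|\le1$. By Bernstein's approximation theorem, it is within $O(L(1+1/L)^{-D})$ of a polynomial of degree $D$ on $[-L,L]$. Error $\beta$ is therefore reached with $D=O(nL\log(LN/\zeta))$.

Applied coordinatewise, this polynomial maps $V$ into a subspace of dimension at most
$$k=\binom{D+n}{n}\le\big(e(1+D/n)\big)^n.$$
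Splitting $y$ into its polynomial part and the remainder gives $\Sigma\preceq\Sigma_0+\Sigma_1$, with $\operatorname{rank}\Sigma_0\le k$ and $\operatorname{tr}\Sigma_1\le2N\beta^2$.

Proposition 1 does not use stability. Apply it with $\eta=1/2$, the largest allowed $\theta$, and $\mu_0=k/\beta^2$. It gives the count, $\|E\|\le1/2$, and $\mathbb E_z\|E\tanh z\|^2\le3N\beta^2$.

Suppose $\|E\tanh z_0\|>\zeta$ at some $z_0\in\mathcal K$. Then $\|E\tanh z\|>\zeta/2$ throughout $z_0+\kappa(\mathcal K-z_0)$, a subset of $\mathcal K$ of probability $\kappa^n$. The mean square would exceed $4N\beta^2$, a contradiction. So $\|E\tanh z\|\le\zeta$ on all of $\mathcal K$.

Given a pruned trajectory $x$, let $z$ solve $dz/dt=-z+W\tanh x+b$, starting at the point of $\mathcal K$ nearest $x(0)$. The drive $W\tanh x+b$ lies in the convex set $\mathcal K$, so $z$ stays there. The difference $u=x-z$ obeys
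$$du/dt=-u+E\tanh x,\qquad\|E\tanh x\|\le\zeta+\|u\|/2.$$
Grönwall's inequality gives $\|u(t)\|\le2\zeta+e^{-t/2}\|u(0)\|$. Take $b'=b+E\tanh x$. ∎

For a rank-two ring attractor with bounded gain and no input, $O(\log^2(N/\zeta))$ synapses per neuron thus keep the speed at every point of the original ring below $\zeta$.

## 7 Discussion

The use of noise to guide pruning is due to Moore and Chaudhuri [1], building on Spielman and Srivastava [2]. Random walks that round variables while respecting linear constraints come from balanced sampling and discrepancy theory [6, 7], and soft constraints appear in the Gram–Schmidt walk design [8]. The condition $Q\preceq4\operatorname{diag}(q_e)$ is the sub-isotropy used by Bansal [9]. Lemma 2 combines his scalar potential with the trace-exponential method [10]. The mobility search adapts the leverage-reducing reweighting of [11], and Lemma 3(i) is a form of the classical all-pass identity [12]. Our contribution is to obtain such a walk from local plasticity, and to show that the noise dimension bounds its cost for arbitrary stable linear dynamics.

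Other sparsification results give different guarantees. Entrywise sampling controls $\|E\|$ [13], but using that bound alone to obtain Eq. 3 gives a count that grows with the square of the largest resolvent norm. Directed spectral sparsifiers avoid this dependence for Laplacians [14, 15]. Undirected graph sparsifiers can satisfy additional linear constraints [16], keep prescribed eigenpairs exactly [17], or be optimized for slow diffusion modes [18]. Theorems 1 and 2 require no Laplacian structure, and Theorem 1 requires no eigenvector computation.

The results have limitations. The bounds give no saving for high-dimensional networks with random weights of size $1/\sqrt N$, whose gain is of order $\sqrt N$. The nonlinear bound is exponential in the latent dimension, and it controls an equivalent input error rather than the distance between chaotic trajectories. We do not know whether a local rule can avoid the factor $\log N$.

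The rule is also idealized. As in [1], it uses exact statistics of the unpruned network, so the drifting weights are best read as tags that are expressed when pruning ends. Compensation and the mobility search are assumed fast compared with the drift. Although the number of synapses is independent of the slowest timescale, observing the full echo takes at least that long.

Dendritic spines fluctuate in size, and small spines often disappear [19]. Hebbian and homeostatic plasticity have been proposed to protect circuit function against ongoing drift [20]. Our results suggest that fluctuation and compensation could together act as a pruning mechanism. If so, changes at synapses onto one neuron should cancel most precisely along the slow, high-variance patterns of presynaptic activity.

## Broader Impact

This is a mathematical study of idealized networks. It includes no experiments, and we see no direct societal risk.
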